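# Why Does Feature Matching Make GAN-based Semi-supervised Learning Work?

Claude

*Autonomous unpublished manuscript*

## Abstract

GAN-based semi-supervised learning (GAN-SSL) classifies markedly better when its generator is trained by feature matching than by the GAN loss. This paper gives a theoretical explanation. For any architecture, the GAN loss against a generator with matched features is at least $2\log(1+e^{-I/2})$, where $I$ measures the information between the input and the predicted class, and this bound is attained. Even a discriminator of infinite capacity can therefore beat such a generator only by classifying the unlabeled data. As a consequence, a small GAN loss bounds the classification error of a deep network, with polynomially many unlabeled samples. We then analyze the simultaneous gradient flow of a generator and the last layer of a discriminator on a high-dimensional $K$-class mixture. With feature matching, one label per class gives vanishing error in logarithmic time. On a two-class instance of the same problem, both the perfect generator and the best response in the minimax game leave the classifier at chance.

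## 1. Introduction

GAN-SSL [12] adds a "fake" class to a $K$-class classifier and trains it to distinguish unlabeled data from generated data. Its inventors found that the method succeeds when the generator only matches the mean of the discriminator's features. Generators that produced better images gave worse classifiers. They left the explanation as an open problem.

Later theory has studied where the generated samples should lie. Dai et al. [4] assume that they fill the complement of the data in feature space. Liu and Xiang [10] weaken this to a condition on line segments, their Assumption 1 (4). They also prove that, for any fixed generator, optimizing a discriminator of infinite capacity is equivalent to supervised learning. Neither guarantee uses the feature matching objective, and neither shows that training produces the generator it needs. The original question thus remains: **why does feature matching work?**

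First, we show that the equivalence in [10] breaks down when the generator is tied to the discriminator's features. The true/fake logit is a convex function of those features. Once their means agree, the discriminator's only possible advantage is a Jensen gap, and this gap is an information measure of the classifier. Hence **feature matching turns the GAN loss into information maximization**.

Second, we identify the optimal generator. Minibatch feature matching sends the generated features to the mean of the real ones, which is the generator's condition for equality in our bound. Hence **the poor samples and the good classifier have the same cause**.

Third, we remove the segment condition. For deep networks and nonconvex classes, **a small GAN loss against matched features certifies a small classification error**, with no explicit dependence on the dimension.

Finally, our main result concerns training. With frozen features and a generator of any depth, **simultaneous gradient flow learns a high-dimensional mixture from one label per class, while the perfect generator and the minimax generator provably fail**.

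## 2. Related Work

The closest results are those of [4] and [10]. Dai et al. also noted that feature matching permits collapse to the mean feature, and observed collapsed samples. They regarded this as a defect. Kumar et al. [8] argued informally that moderately realistic samples help most, and measured a much lower prediction entropy under feature matching. We know of no earlier classification guarantee for feature matching or for its training dynamics.

Information maximization is a classical clustering principle [2], which CatGAN [13] writes explicitly into its loss. We show that it is already present in the loss of [12]. The measure that arises is the umlaut information of Girardi et al. [7].

For self-training with deep networks, Wei et al. [15] obtain polynomial sample complexity from an expansion condition, a consistency regularizer and a balance constraint. Our Proposition 3 (2) adapts their passage from local to global consistency, but derives confidence and balance from the GAN loss. Frei et al. [6] analyze gradient-based self-training on binary mixtures, starting from a weak classifier learned with $O(d)$ labels. We need no weak classifier, although we need more separation. Spectral methods can already learn such mixtures with very few labels [14], and the early phase of our analysis resembles the power iteration phase of EM [16]. What is new is that GAN-SSL does this, and that its success depends on the generator's objective.

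## 3. Theoretical Analysis

We follow the notation of [10]. A discriminator $D=(\omega,f)$ has logits $l(x)=(\omega_k^Tf(x))_{k\le K}$, and the fake logit is zero. A constant feature carries the biases. Write
$$\operatorname{lse}(u)=\log\sum_k e^{u_k},\qquad \operatorname{sp}(t)=\log(1+e^t).$$
The *classifier* of $D$ is $s(x)=\operatorname{softmax}(l(x))$. Let $p$ be the data distribution, $\Omega$ its support and $p_G$ the generator distribution. Features are assumed square integrable. The discriminator maximizes $J_{GD}=L_D+U_{GD}$, where $L_D$ is the average of $\log s_y(x)$ over the labeled data and
$$\ell_{GD}:=-U_{GD}=\mathbb E_p\operatorname{sp}(-\operatorname{lse}l)+\mathbb E_{p_G}\operatorname{sp}(\operatorname{lse}l)\tag{1}$$
is the *GAN loss*.

Feature matching minimizes the squared distance between the mean features of a generated and a real minibatch. For independent batches of size $B$, its expected value is
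$$\Phi(G)=|\mathbb E_{p_G}f-\mathbb E_pf|^2+\frac{\operatorname{Var}_{p_G}f+\operatorname{Var}_pf}{B}.\tag{2}$$
Here $\operatorname{Var}$ is the trace of the covariance and $|\cdot|$ is the Euclidean or Frobenius norm. We call $(D,G)$ *matched* if $\mathbb E_{p_G}f=\mathbb E_pf$. The *mismatch* of any pair is $\zeta=\max_k|\mathbb E_{p_G}l_k-\mathbb E_pl_k|$, which is zero for matched pairs.

We prove the key Lemma 1 here. The propositions are proved in the Appendix.

### 3.1. Optimal discriminator

The umlaut information [7] between the input and the predicted class is
$$I_D=\min_\pi\,\mathbb E_p\,KL(\pi\,\|\,s(x))=\mathbb E_p\operatorname{lse}(l)-\operatorname{lse}(\mathbb E_pl).\tag{3}$$
The minimum is over probability vectors, and the second equality is the Gibbs variational principle. This quantity depends only on the classifier. It is nonnegative and vanishes exactly when $s$ is $p$-almost surely constant. In particular, confidently assigning every point to one class earns nothing.

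**Lemma 1.** *For every discriminator and every generator,*
$$\ell_{GD}\ \ge\ 2\operatorname{sp}\Big(-\frac{I_D+\zeta}{2}\Big)\ \ge\ e^{-(I_D+\zeta)/2}.\tag{4}$$
*If $\zeta=0$, the first inequality is an equality exactly when $l=\mathbb E_pl$ almost surely under $p_G$ and $\operatorname{lse}l=I_D/2$ almost surely under $p$.*

*Proof.* Put $a=\mathbb E_p\operatorname{lse}l$. By (3), $\operatorname{lse}(\mathbb E_{p_G}l)\ge a-I_D-\zeta$. Both $\operatorname{sp}$ and $\operatorname{sp}\circ\operatorname{lse}$ are strictly convex, so Jensen's inequality gives
$$\ell_{GD}\ge\operatorname{sp}(-a)+\operatorname{sp}(a-I_D-\zeta)\ge2\operatorname{sp}\Big(-\frac{I_D+\zeta}2\Big).$$
Let $\zeta=0$. The first step is tight exactly when $\operatorname{lse}l$ is constant under $p$ and $l$ is constant under $p_G$. The second is tight exactly when $a=I_D/2$. The last inequality in (4) follows from $\log(1+u)\ge u/2$ on $[0,1]$. ∎

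**Proposition 1.** *Let $\Omega$ be compact and contain the labeled points. Fix a continuous classifier $s$ on $\Omega$ with positive entries. Let $D$ range over all discriminators with continuous features that have this classifier on $\Omega$. Then:*

*(1) the maximum of $J_{GD}$ over matched pairs is $L_D-2\operatorname{sp}(-I_D/2)$;*

*(2) in the minimax game, $\max_D\inf_GJ_{GD}=L_D-2\log2$.*

Against a fixed generator [10] or a minimax generator, the unlabeled data contribute only a constant when capacity is infinite. Under feature matching they contribute a strictly increasing function of $I_D$.

### 3.2. Optimal generator

Equality in Lemma 1 requires the generated logits to equal the mean of the real ones. The objective (2) selects such a generator.

**Proposition 2.** *(1) Suppose that some available generator satisfies $f(G(z))=\mathbb E_pf$ almost surely. Then the minimizers of $\Phi$ are exactly the generators with this property. The supposition holds if all constant generators are available and $f$ consists of leaky ReLU layers whose weight matrices have full row rank.*

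*(2) Let $f$ be frozen with $\mathbb E_pf=0$. Let the generator output feature vectors $g(z)+\nu$, where $g(z)=Ah(z)+m$, $h$ is any network and $\nu$ is independent noise with a fixed mean-zero law, possibly $\nu=0$. Let $(A,m)$ follow the gradient flow of $\Phi$ at rate $\eta$, while $h$ is trained in any manner. Then*
$$\int_0^\infty\mathbb E|g_t(z)|^2\,dt\le\frac{Br_0^2}{4\eta},\qquad r_0^2=|A(0)|^2+|m(0)|^2.$$

For the generator in (1), Assumption 1 (4) of [10] would force every data feature onto a line through $\mathbb E_pf$ and a labeled feature. There are only finitely many such lines, so a guarantee for feature matching has to do without that assumption.

### 3.3. Optimal discriminator on unlabeled data

Let $p_j$ be the distribution of class $j$. Each result below uses only some of the following conditions.

**Assumption 1.**

*(1) The classes have equal probabilities, and $|l_j-l_k|\le M$ on $\Omega$ for all $j,k$.*

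*(2) The supports of the $p_j$ are compact and disjoint, and each of their connected components contains a labeled point.*

*(3) Every $l_j-l_k$ is $\Gamma$-Lipschitz, and $\operatorname{Var}_{p_j}u\le\rho^2\,\mathbb E_{p_j}|\nabla u|^2$ for all $j$ and all Lipschitz $u$. Here $|\nabla u|$ is the local Lipschitz constant.*

**The Reasonableness of Assumption 1.** The bound $M$ expresses the observation of [10] that a discriminator never reaches full confidence. It does not restrict the true/fake logit. Condition (2) is their coverage condition. The Poincaré inequality in (3) is a quantitative form of connectedness. It holds for Gaussians, for their Lipschitz images and for uniform measures on compact connected manifolds.

Let $\operatorname{err}(D)$ be the probability of misclassification, minimized over permutations of the class names.

**Proposition 3.** *(1) Under Assumption 1 (1) and (2), with $M\ge K\log2$, the maximum of $J_{GD}$ over matched pairs with continuous features is attained. Every maximizer classifies every point of $\Omega$ correctly.*

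*(2) Let $\mathcal D$ be a class of networks satisfying Assumption 1 (1) and (3). Let $d_{\mathcal D}$ be the pseudo-dimension of the functions $\max_j(l_j-l_k)$, for $D\in\mathcal D$ and $k\le K$. With probability at least $1-\delta$ over $n$ unlabeled samples, the following holds for all $D\in\mathcal D$ and all $G$. Suppose that, on the sample, the mismatch is $\zeta$ and*
$$\ell_{GD}\le\exp\Big(-\frac M2\Big(1-\frac1K-\varepsilon\Big)\Big).\tag{5}$$
*With an absolute constant $C$, put*
$$\varepsilon'=\varepsilon+\frac{\zeta+\log K}{M}+C\sqrt{\frac{d_{\mathcal D}+\log(1/\delta)}n},\qquad \mathcal E=\Big(3+\frac{64\rho^2\Gamma^2}{M^2}\Big)K\varepsilon'.$$
*If $\mathcal E+\varepsilon'<1/K$, then $\operatorname{err}(D)\le\mathcal E$.*

*(3) Let $K=2$ and assume only Assumption 1 (3). For every pair $(D,G)$ that makes the denominator positive,*
$$\operatorname{err}(D)\le\Big(\frac{\rho\Gamma}{2\log(1/\ell_{GD})-\zeta-\log2-\rho\Gamma}\Big)^2.$$

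Part (1) reaches the conclusion of [10] without assuming true/fake correctness or the segment condition. Parts (2) and (3) need no optimality and apply at any moment of training, with all layers trainable. In (2), one fresh label per class identifies the permutation except with probability $K\mathcal E$. For ReLU networks, $d_{\mathcal D}$ is polynomial in the network size [1].

Condition (5) can be met. Take logits $Me_j$ on class $j$, a suitable common bias and the generator of Proposition 2 (1). Then (5) holds with $\varepsilon=\hat\pi-1/K+\log(4K)/M$, where $\hat\pi$ is the largest class frequency in the sample. If the classes are at distance $\Delta$, such logits exist with $\Gamma=2M/\Delta$. The geometry then enters $\mathcal E$ only through $\rho/\Delta$.

### 3.4. Training dynamics

We now show that training finds a good classifier. Freeze the features, center them on the unlabeled sample, and write $x\in\mathbb R^d$ for a feature vector. Let
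$$l(x)=Wx+b-(\log K)\mathbf 1,\qquad\theta=(W,b).$$
The generator works in feature space, as in [3], and evolves as in Proposition 2 (2). Simultaneously, the discriminator follows
$$\dot\theta=\nabla_\theta(\alpha L_D+U_{GD})-\lambda\theta,\qquad\theta(0)=0.\tag{6}$$
Here $\alpha>0$ weights the labeled data, $\lambda$ is the weight decay, and $p$ is replaced by the unlabeled sample. There is one labeled point $v_k$ in each class $k$.

**Assumption 2.** *There are $\sigma>0$, $R\ge1$ and vectors with $\langle\mu_j,\mu_k\rangle=K\delta_{jk}-1$ such that:*

*(1) the unlabeled points $x_i=\mu_{y_i}+\xi_i$ have mean zero, their class frequencies are within $\sigma$ of $1/K$, and $\frac1n\sum_i\xi_i\xi_i^T\preceq\sigma^2\mathrm{Id}$;*

*(2) given the unlabeled sample, $v_k$ and an independent test point of class $k$ each have the form $\mu_k+\xi$ with $\mathbb E\xi\xi^T\preceq\sigma^2\mathrm{Id}$;*

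*(3) $\nu$ has covariance $\Sigma_\nu\preceq\sigma^2\mathrm{Id}$, and all $x_i$, $v_k$ and $\nu$ have norm at most $R$.*

**The Reasonableness of Assumption 2.** The $\mu_k$ form a regular simplex. For two balanced classes this is only a choice of scale. For more classes it is the geometry of centered orthogonal means of equal length, which is also observed in trained features [11]. The noise is controlled only through its second moment in each direction. Its norm may be of order $\sigma\sqrt d$, far larger than the distance between the class means.

**Proposition 4 (main result).** *For every $K\ge2$ and every sufficiently small $\lambda>0$, there are $c,C>0$, depending only on $K$ and $\lambda$, with the following property. Suppose that Assumption 2 holds and*
$$\alpha\le cR^{-3},\qquad\sigma\log(1/\alpha)\le c,\qquad\eta\ge\frac{Br_0^2}{c\alpha^2}.$$
*Then, with probability at least $1-C\sigma^2$ over the labeled points, the test error is at most $C\sigma^2$ at every time $t\ge C\log(1/\alpha)$. No permutation of the class names is needed.*

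A small $\alpha$ arises naturally: giving each labeled sample the weight of one unlabeled sample means $\alpha=K/n$. For polynomially small $\alpha$, the class separation needs to exceed the noise in each direction only by a factor of order $\log d$.

The next result keeps the same discriminator and changes the generator. For $K=2$, let $w_1,w_2$ be the rows of $W$. Put $w=(w_1-w_2)/2$ and $v=(v_1-v_2)/2$. Thus $w$ is normal to the decision boundary, and $v$ is the direction given by the two labels alone.

**Proposition 5.** *In the setting of Proposition 4, let $K=2$ and $|v|\ge R/3$. The angle between $w$ and $v$ is at most $C/R$ in both of the following cases:*

*(1) at every time $t>0$ of (6), if $p_G$ is any fixed distribution on the ball of radius $R$ with the mean and covariance of the unlabeled sample, such as the perfect generator;*

*(2) at every maximizer of $\min_G(\alpha L_D+U_{GD})-\frac\lambda2|\theta|^2$, where $p_G$ ranges over all distributions on that ball.*

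The linearization (10) in the Appendix shows the mechanism. Differences between logits grow along directions in which the real features vary more than the generated ones. Feature matching leaves the class directions with this property, whereas a good generator removes it.

**Case Study on Synthetic Data.** Take two equally likely classes $N(\pm\mu,\sigma_0^2\mathrm{Id})$ with $|\mu|=1$ and $\sigma_0=1/\log^2d$. Use $n=d$ unlabeled points, two labels, $\alpha=d^{-2}$ and $\eta$ as in Proposition 4. By standard Gaussian estimates, with probability tending to one, Assumption 2 holds with $\sigma=4\sigma_0$ and $R=2\sigma_0\sqrt d$, and also $|v|\ge R/3$ and $|\langle v,\mu\rangle|\le2$. In both cases of Proposition 5, the two classes projected on $w/|w|$ are Gaussians with standard deviation $\sigma_0$ and means $O(1/R)$ apart. We obtain the following errors.

| Generator | Test error |
|---|---|
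| Trained by feature matching | $O(\log^{-4}d)$ |
| Perfect | $\frac12-O(d^{-1/2}\log^4d)$ |
| Best response in the minimax game | $\frac12-O(d^{-1/2}\log^4d)$ |

We may take $\nu$ uniform on the sphere of radius $\sigma_0\sqrt d$. Its law is within Wasserstein distance $O(1)$ of the data distribution, whose points have norm about $\sigma_0\sqrt d$. This supports the view of [10] that a useful generator need not be a complement generator.

## 4. Conclusions

Feature matching leaves the discriminator one way to reduce its GAN loss, which is to classify the unlabeled data (Propositions 1 and 2). This gives guarantees for deep networks that reach a small loss (Proposition 3), and it separates feature matching from the perfect and minimax generators (Propositions 4 and 5). Our proof that training succeeds requires frozen features, nearly symmetric classes, a fast generator and a small supervised weight. When hidden layers are trained too, simultaneous gradient steps need not maximize the objective of Proposition 1 (1). Whether they reach the loss level (5) remains open.

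## Appendix

### Proof of Proposition 1

(1) Lemma 1 gives the upper bound. To attain it, set $l=\log s+(I_D/2)\mathbf 1$ on $\Omega$. Choose $x_0\notin\Omega$, set $l(x_0)=\mathbb E_pl$, and extend $l$ continuously by Tietze's theorem. Take $f=l$, $\omega_k=e_k$ and $G\equiv x_0$. This pair is matched and satisfies both equality conditions of Lemma 1.

(2) Taking $p_G=p$ gives $U_{GD}\le-2\log2$, because $\operatorname{sp}(t)+\operatorname{sp}(-t)\ge2\log2$. Conversely, extend $\log s$ continuously and subtract its $\operatorname{lse}$ from every coordinate. The resulting logits have $\operatorname{lse}l\equiv0$, so $U_{GD}=-2\log2$ for every $G$. ∎

### Proof of Proposition 2

(1) The two terms of (2) that depend on $G$ are nonnegative. Both vanish exactly when $f(G(z))=\mathbb E_pf$ almost surely. An affine map of full row rank is onto and the leaky ReLU is a bijection. Hence such a network attains $\mathbb E_pf$ at some input.

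(2) Up to a constant, $\Phi$ equals $\Phi_0=|\mathbb Eg|^2+\operatorname{Var}(g)/B$, and $\Phi_0\ge\mathbb E|g|^2/B$. For each $h$, $\Phi_0$ is a quadratic form in $(A,m)$. Euler's identity gives $\frac d{dt}(|A|^2+|m|^2)=-4\eta\Phi_0$. Integrating proves the claim. ∎

### Proof of Proposition 3

(1) Let $\chi(u)=\operatorname{lse}(u)-\frac1K\sum_ku_k$. Then $\chi\ge\log K$, $\chi$ is unchanged by adding a constant to all coordinates, and
$$I_D=\mathbb E_p\chi(l)-\chi(\mathbb E_pl).$$
Since $\chi$ is strictly convex in each coordinate, its maximizers on $[0,M]^K$ are vertices. At a vertex with $j$ coordinates equal to $M$, its value is $\chi_j=\log(je^M+K-j)-jM/K$. For $j\ge1$ we have $\chi_{j+1}-\chi_j<\log2-M/K\le0$, and $\chi_0=\chi_K$. The maximizers are therefore the points $Me_k$.

It follows that $I_D\le\chi_1-\log K$, and equality forces $s(x)\in\{\operatorname{softmax}(Me_k):k\le K\}$ almost surely. Also, $L_D$ is maximal exactly when $s(x)=\operatorname{softmax}(Me_y)$ at each labeled pair $(x,y)$.

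The classifier equal to $\operatorname{softmax}(Me_j)$ on class $j$ is continuous on $\Omega$. Since the classes are balanced, it maximizes both $I_D$ and $L_D$. By Proposition 1 (1), the maximum of $J_{GD}$ is attained, and every maximizer maximizes both quantities. Its classifier is continuous, so it takes one of the $K$ listed values at every point of $\Omega$. It is thus constant on each connected component, and the labeled point in that component fixes its value.

(2) Put $u_k=1-\max_j(l_j-l_k)/M$. On $\Omega$ these functions take values in $[0,1]$, and $u_{\hat y}=1$ for the predicted class $\hat y$. Write $\hat{\mathbb E}$ for the sample mean. We use the standard bound for $[0,1]$-valued classes of pseudo-dimension $d_{\mathcal D}$ [9]: with probability at least $1-\delta$, every $u_k$ satisfies
$$|\mathbb E_pu_k-\hat{\mathbb E}u_k|\le C\sqrt{(d_{\mathcal D}+\log(1/\delta))/n}.$$

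Apply (3), (4) and (5) to the sample. For every $k$,
$$M\Big(1-\frac1K-\varepsilon\Big)-\zeta\le I_D\le\hat{\mathbb E}\max_jl_j+\log K-\hat{\mathbb E}l_k=M(1-\hat{\mathbb E}u_k)+\log K.$$
Hence $\mathbb E_pu_k\le1/K+\varepsilon'$. So $t:=\sum_{k\ne\hat y}u_k=\sum_ku_k-1$ satisfies $\mathbb E_pt\le K\varepsilon'$.

Let $\tilde u_k=\min\{1,(4u_k-2)_+\}$. Then $|\nabla\tilde u_k|\le4\Gamma/M$, and $|\nabla\tilde u_k|=0$ unless $u_k\in[\frac12,\frac34]$. At a point of $\Omega$, at most $2t$ indices have $u_k$ in this interval. The Poincaré inequality gives
$$\operatorname{Var}_{p_j}\tilde u\le32\,\frac{\rho^2\Gamma^2}{M^2}\,\mathbb E_{p_j}t.$$
Moreover, $\tilde u_{\hat y}=1$ and $\tilde u_k\le\frac43u_k$, so $|e_{\hat y}-\tilde u|^2\le\frac43t$. Therefore
$$1-\max_kp_j(\hat y=k)\le\operatorname{Var}_{p_j}e_{\hat y}\le2\operatorname{Var}_{p_j}\tilde u+2\mathbb E_{p_j}|e_{\hat y}-\tilde u|^2\le\Big(3+\frac{64\rho^2\Gamma^2}{M^2}\Big)\mathbb E_{p_j}t.$$
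Averaging over $j$, the prediction differs from the most frequent prediction on the true class with probability at most $\mathcal E$. If two classes shared their most frequent prediction $k$, then
$$2/K-\mathcal E\le p(\hat y=k)\le\mathbb E_pu_k\le1/K+\varepsilon',$$
contrary to the hypothesis. The most frequent predictions thus form a permutation.

(3) Let $u=l_1-l_2$, and let $\gamma>0$ be the denominator in the statement. Since $\max_kl_k\le\operatorname{lse}l\le\max_kl_k+\log2$,
$$I_D\le\tfrac12(\mathbb E_p|u|-|\mathbb E_pu|)+\log2=\min\{\mathbb E_pu_+,\mathbb E_pu_-\}+\log2.$$
By (4), both $\mathbb E_pu_+$ and $\mathbb E_pu_-$ are at least $\gamma+\rho\Gamma$. Since $\operatorname{Var}_{p_j}u\le\rho^2\Gamma^2$, we have $\mathbb E_pu_\pm\le\max_j(\mathbb E_{p_j}u)_\pm+\rho\Gamma$. So the mean of $u$ is at least $\gamma$ on one class and at most $-\gamma$ on the other. Chebyshev's inequality completes the proof. ∎

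### Proof of Proposition 4

We show that the labels start the trajectory along a particular orbit of a noiseless flow. That orbit leads into a region of correct classifiers which the trajectory cannot leave.

Except in Step 1, constants may depend on $K$ and $\lambda$. They never depend on a small number $\epsilon>0$, which is fixed at the end. We take $c\le\epsilon^3$.

**Preliminary estimates.** Put $\phi_r(u)=\operatorname{sp}(\log K-\operatorname{lse}u)$ and $\phi_g(u)=\operatorname{sp}(\operatorname{lse}u-\log K)$. Their derivatives of orders one to three are bounded. Define $S=-L_D$ and
$$F(\theta)=\hat{\mathbb E}\phi_r(Wx+b)+\mathbb E\phi_g(W\nu+b)+\tfrac\lambda2|\theta|^2,$$
$$F_0(\theta)=\frac1K\sum_j\phi_r(W\mu_j+b)+\phi_g(b)+\tfrac\lambda2|\theta|^2.$$
Then (6) reads $\dot\theta=-\nabla F-\alpha\nabla S+e(t)$, where $e(t)$ is the effect of replacing $\nu$ by $g_t(z)+\nu$.

We have $\sum_j\mu_j=0$, and $\Pi=\frac1K\sum_j\mu_j\mu_j^T$ is the orthogonal projection onto the span of the $\mu_j$. The sample covariance satisfies $\|\hat\Sigma-\Pi\|\le C\sigma$ in operator norm. For any random vectors $a$ and $x$, the Cauchy–Schwarz inequality gives
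$$|\mathbb E\,ax^T|\le\|\mathbb Exx^T\|^{1/2}(\mathbb E|a|^2)^{1/2}.\tag{7}$$

Write $\|g_t\|^2=\mathbb E|g_t(z)|^2$. By (7),
$$\tfrac d{dt}|\theta|\le-\lambda|\theta|+C(1+\|g_t\|),\qquad|e(t)|\le C(1+|\theta|)\|g_t\|.$$
Proposition 2 gives $\int_0^\infty\|g_t\|^2dt\le c\alpha^2$. Hence
$$|\theta(t)|\le C\ \text{ for all }t,\qquad\int_0^\infty|e(t)|^2dt\le C\epsilon^2\alpha^2.\tag{8}$$

Next we claim that
$$|\nabla F-\nabla F_0|\le C\sigma|\theta|,\qquad|F-F_0|\le C\sigma|\theta|^2.\tag{9}$$
Since $\hat{\mathbb E}x$, $\sum_j\mu_j$ and $\mathbb E\nu$ vanish, we may subtract $\nabla\phi_r(0)$ and $\nabla\phi_g(0)$ inside the $W$-gradients. Now replace, in turn, $Wx$ by $W\mu_y$, the factor $x^T$ by $\mu_y^T$, the class frequencies by $1/K$, and $\nu$ by $0$. By (7), each replacement changes the gradient by at most $C\sigma|\theta|$. The second bound follows by integrating from $0$.

Finally, let $Q=\mathbf 1\mathbf 1^T/K$ and $H=\mathrm{Id}-Q$. Direct computation gives $\nabla F(0)=0$ and
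$$\nabla^2\phi_r(0)=-\frac H{2K}+\frac Q{4K},\qquad\nabla^2\phi_g(0)=\frac H{2K}+\frac Q{4K}.$$
So the symmetric operator $\mathcal A=-\nabla^2F(0)$ is
$$\mathcal A(W,b)=\Big(\frac{HW(\hat\Sigma-\Sigma_\nu)}{2K}-\frac{QW(\hat\Sigma+\Sigma_\nu)}{4K}-\lambda W,\ -\frac{Qb}{2K}-\lambda b\Big).\tag{10}$$
The same formula with $\hat\Sigma=\Pi$ and $\Sigma_\nu=0$ gives $-\nabla^2F_0(0)$. Its largest eigenvalue is $\kappa=\frac1{2K}-\lambda>0$. A corresponding eigenvector is $\theta_\mu=(W_\mu,0)$, where $W_\mu$ has rows $\mu_k$.

**Step 1: the noiseless flow.** In this step $\lambda\to0$, implicit constants depend only on $K$, and $\Lambda=\log(1/\lambda)$. Set
$$F_*=\frac{\lambda\Lambda^2}2\Big(K+\frac{4K+2}{K-1}\Big).$$
We prove two facts for all sufficiently small $\lambda$.

*(a) If $F_0(\theta)\le F_*$, then at each $\mu_j$ the largest logit exceeds all others by more than $1$.*

Each loss term in $F_0$ is $O(\lambda\Lambda^2)$. So for some $\Lambda'=\Lambda-O(\log\Lambda)$, all $b_k\le-\Lambda'$, and $\max_k(\langle w_k,\mu_j\rangle+b_k)\ge\Lambda'+1$ for every $j$.

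Say that $k$ *serves* $j$ if logit $k$ is within $1$ of the largest logit at $\mu_j$. Then $\langle w_k,\mu_j\rangle\ge2\Lambda'$. Suppose that $k$ serves $n_k$ classes. Since $\sum_j\langle w_k,\mu_j\rangle=0$, we have $n_k<K$. Applying Cauchy–Schwarz separately to the served and unserved classes gives
$$|w_k|^2\ge\frac1K\sum_j\langle w_k,\mu_j\rangle^2\ge\frac{4\Lambda'^2n_k}{K-n_k}\ge\frac{4\Lambda'^2n_k}{K-1}.$$
If some class is served twice, then $\sum_kn_k\ge K+1$. Hence $|\theta|^2\ge\Lambda'^2\big(K+\frac{4K+4}{K-1}\big)$, which contradicts $F_0\le F_*$.

*(b) There are a solution $\gamma$ of $\dot\gamma=-\nabla F_0(\gamma)$ and a time $T$ such that $\gamma(\tau)=e^{\kappa\tau}\theta_\mu+O(e^{2\kappa\tau})$ as $\tau\to-\infty$, $F_0(\gamma(T))<F_*$, and $\gamma(T)$ assigns each $\mu_j$ to class $j$.*

On the plane $W=aW_\mu$, $b=\beta\mathbf 1$, the vector $\nabla\phi_r(W\mu_j+b)$ is a combination of $e_j$ and $\mathbf 1$ with coefficients independent of $j$. The plane is therefore invariant. On it,
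$$F_0=\operatorname{sp}(-\beta-\psi(a))+\operatorname{sp}(\beta)+\tfrac\lambda2\big(K(K-1)a^2+K\beta^2\big),$$
$$\psi(a)=\log\frac{e^{(K-1)a}+(K-1)e^{-a}}K.$$
The origin is a hyperbolic saddle of the planar flow. Along its unstable curve, $\dot a=\kappa a+O(a^2)$, which gives a solution $\gamma$ with the stated expansion. The line $a=0$ is invariant, so $a>0$ along $\gamma$ and every $\mu_j$ is classified correctly.

The orbit is bounded, so it accumulates at a critical point $(a,\beta)$ with $F_0<2\log2$. There $a>0$, because $F_0\ge2\log2$ on the line $a=0$. Put $q=1/(1+e^{\beta+\psi(a)})$ and $q'=1/(1+e^{-\beta})$. The critical point equations are
$$q=\lambda Ka\,\frac{e^{Ka}+K-1}{e^{Ka}-1}\asymp\lambda(1+a),\qquad q'=q-\lambda K\beta.$$
The bound on $F_0$ gives $a,|\beta|=O(\lambda^{-1/2})$, so $q,q'\to0$. Thus $\beta<0$ and $q'\ge q\gtrsim\lambda$. It follows that $|\beta|\le\Lambda+O(1)$ and $\beta+\psi(a)\le\Lambda+O(1)$, whence $(K-1)a\le2\Lambda+O(1)$.

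The two loss terms equal $-\log(1-q)$ and $-\log(1-q')$, and both are now $O(\lambda\Lambda)$. The critical value is therefore at most $\frac{\lambda\Lambda^2}2\big(K+\frac{4K}{K-1}+o(1)\big)<F_*$. This proves (b). From here on, $\lambda$, $\gamma$ and $T$ are fixed.

**Step 2: the labels select the orbit.** Let $\hat\Pi$ project onto the top $K-1$ eigenvectors of $\hat\Sigma-\Sigma_\nu$. Their eigenvalues are $1+O(\sigma)$ and the remaining ones are $O(\sigma)$. The Davis–Kahan theorem [5] gives $\|\hat\Pi-\Pi\|\le C\sigma$. Since $\hat\Pi$ does not depend on the labeled points, Markov's inequality shows that
$$|\hat\Pi(v_k-\mu_k)|\le\epsilon\quad\text{for all }k$$
except with probability $K^2\sigma^2/\epsilon^2$. We work on this event.

Let $V$ have rows $v_k$. Then $s_0:=-\nabla S(0)=(HV/K,0)$ and $HV\hat\Pi=W_\mu+O(\epsilon)$. We can write
$$\dot\theta=\mathcal A\theta+\alpha s_0+N(\theta)+e(t),\qquad|N(\theta)|\le CR|\theta|^2+C\alpha R^2|\theta|.\tag{11}$$
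The first term in this bound follows from Taylor's theorem, (7) and $\hat{\mathbb E}|Wx+b|^4\le CR^2|\theta|^4$, together with the same estimate for $\nu$. The second holds because $\nabla S$ is $CR^2$-Lipschitz.

Define $t_1$ by $e^{\kappa t_1}=R/\epsilon$. Then $\sigma t_1\le C\sigma\log(1/\alpha)\le C\epsilon^3$, so $\|e^{t\mathcal A}\|\le2e^{\kappa t}$ for $t\le t_1$. By (10), $\mathcal A=\kappa+O(\sigma)$ on the invariant subspace $\{(HW\hat\Pi,0)\}$. On the invariant subspace $\{(HW(\mathrm{Id}-\hat\Pi),0)\}$, we have $\mathcal A\preceq-\lambda/2$. Splitting $s_0$ accordingly gives, for $t\le t_1$,
$$\theta_{\rm lin}(t):=\alpha\int_0^te^{\tau\mathcal A}s_0\,d\tau=\frac{\alpha e^{\kappa t}}{K\kappa}\big(\theta_\mu+O(\epsilon)\big)+O(\alpha R).$$
In particular, $|\theta_{\rm lin}|\le C_1\alpha R/\epsilon$ for a constant $C_1$.

As long as $|\theta|\le2C_1\alpha R/\epsilon$, we have $|N|\le C\alpha^2R^3/\epsilon^2\le C\epsilon\alpha$. Variation of constants and (8) then give
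$$|\theta-\theta_{\rm lin}|\le C\epsilon\alpha e^{\kappa t}\le C\alpha R.$$
For small $\epsilon$, the bound on $|\theta|$ therefore persists up to $t_1$. Since $\alpha R=\epsilon\alpha e^{\kappa t_1}$, we conclude that
$$\theta(t_1)=e^{\kappa\tau_0}\big(\theta_\mu+O(\epsilon)\big),\qquad e^{\kappa\tau_0}:=\frac{\alpha R}{K\kappa\epsilon}\le C\epsilon^2.\tag{12}$$

**Step 3: the trajectory follows the orbit.** For $\tau\in[\tau_0,T]$, put
$$Z(\tau)=e^{-\kappa\tau}\,|\theta(t_1+\tau-\tau_0)-\gamma(\tau)|.$$
By (12) and (b), $Z(\tau_0)\le C\epsilon$. While $Z\le1$, both trajectories have norm at most $Ce^{\kappa\tau}$. Also $-\nabla^2F_0(\theta)\preceq\kappa+C|\theta|$ and $|\nabla S|\le CR$. Together with (9), this gives, almost everywhere,
$$\dot Z\le Ce^{\kappa\tau}Z+C\sigma+e^{-\kappa\tau}\big(C\alpha R+|e(t_1+\tau-\tau_0)|\big).$$
The coefficient of $Z$ has integral at most $C$. The term $C\sigma$ has integral at most $C\sigma\log(1/\alpha)\le C\epsilon$. By (8) and (12), the last term has integral at most $C\alpha Re^{-\kappa\tau_0}\le C\epsilon$. Gronwall's inequality gives $Z\le C\epsilon<1$ throughout. Hence
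$$|\theta(t_2)-\gamma(T)|\le C\epsilon,\qquad t_2:=t_1+T-\tau_0=T+\kappa^{-1}\log(K\kappa/\alpha).$$

**Step 4: the classifier stays correct.** Let $\tilde F=F+\alpha S$. Then
$$\tfrac d{dt}\tilde F=-|\nabla\tilde F|^2+\langle\nabla\tilde F,e\rangle\le|e|^2/4.$$
Along the trajectory, (8) and (9) give $|\tilde F-F_0|\le C\sigma+C\alpha R\le C\epsilon$. For all $t\ge t_2$, therefore,
$$F_0(\theta(t))\le F_0(\gamma(T))+C\epsilon.$$
Fix $\epsilon$ so small that the preceding steps apply, the right side is below $F_*$, and $\theta(t_2)$ assigns each $\mu_j$ to class $j$. By (a) and continuity in $t$, logit $j$ leads at $\mu_j$ by more than $1$ for all $t\ge t_2$.

A test point $\mu_j+\xi$ can then be misclassified only if $|\langle w_k-w_j,\xi\rangle|\ge1$ for some $k$. By (8) and Chebyshev's inequality, this has probability at most $C\sigma^2$. ∎

### Proof of Proposition 5

(1) Equations (10) and (11) remain valid with $\nu\sim p_G$, $\Sigma_\nu=\hat\Sigma$ and $e=0$. Now $\mathcal A\preceq-\lambda$ and $\mathcal As_0=-\lambda s_0$. Thus $\theta_{\rm lin}=\alpha k(t)s_0$, where $k(t)=(1-e^{-\lambda t})/\lambda$. The $W$-part of $s_0$ has rows $\pm v/2$, so $|\theta_{\rm lin}|\le\alpha R/\lambda$.

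While $|\theta|\le2\alpha R/\lambda$, we have $|N|\le C\alpha^2R^3\le\alpha/2$ for small $c$. Hence $|\theta-\theta_{\rm lin}|\le\alpha k(t)/2$, and the bound on $|\theta|$ persists for all time. Therefore $w=\alpha k(t)(v/2+O(1))$. The claim follows from $|v|\ge R/3$.

(2) We may assume that $R$ exceeds a large constant, since otherwise the bound on the angle is trivial. The discriminator minimizes
$$\Psi(\theta)=\hat{\mathbb E}\phi_r(Wx+b)+\max_{|x|\le R}\phi_g(Wx+b)+\tfrac\lambda2|\theta|^2+\alpha S(\theta).$$
Let $\theta$ be a minimizer. Comparison with $0$ gives $|\theta|\le C$. Below, $c_1,c_2>0$ are constants.

Because the sample is centered, the first term of $\Psi$ is $\phi_r(b)+O(|W|^2)$. To bound the second, average over $x=\pm Ru$, where $u$ is a top right singular vector of $W$. The Hessian of $\phi_g$ is positive definite everywhere and $b$ is bounded. So the second term is at least
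$$\phi_g(b)+2c_1\min\{R^2|W|^2,R|W|\}.$$
We also have $\phi_r(b)+\phi_g(b)\ge2\log2$, and $S\ge\log2-\langle w,v\rangle$ by convexity. For large $R$ the $O(|W|^2)$ term is absorbed, and
$$\Psi(\theta)-\Psi(0)\ge c_1\min\{R^2|W|^2,R|W|\}+\tfrac\lambda2|b|^2-\alpha\langle w,v\rangle.$$

At the test point $w_1=-w_2=tv/|v|$, $b=0$, Taylor's theorem gives $\Psi-\Psi(0)\le CR^2t^2-\alpha t|v|$. Taking $t$ to be a small multiple of $\alpha/R$ shows that $\Psi(\theta)-\Psi(0)\le-c_2\alpha^2$. Since $\langle w,v\rangle\le R|W|$ and $\alpha$ is small, the two bounds imply
$$R|W|\le C\alpha,\qquad|b|\le C\alpha,\qquad|w||v|\ge c_2\alpha.$$

Now replace $W$ by $WO$, where the orthogonal matrix $O$ turns $w$ into the direction of $v$. The second and third terms of $\Psi$ do not change. The first changes by $O(\alpha^2/R^2)$. At both points, $S=\log2-\langle w,v\rangle+O(\alpha^2)$. Minimality therefore gives
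$$\alpha\big(|w||v|-\langle w,v\rangle\big)\le C\alpha^2/R^2+C\alpha^3\le C\alpha^2/R^2.$$
Dividing by $\alpha|w||v|\ge c_2\alpha^2$ yields $1-\cos\angle(w,v)\le C/R^2$. ∎
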